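# Spline Interpolation on Uniform Grids and the Fractal-Like and Matérn Fields for Which It Is MMSE-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**—Polyharmonic splines are the minimum mean square error (MMSE) estimators of a fractional Brownian field sampled on a uniform grid. We study the converse. Consider a field on $\mathbb R^d$ that is stationary, or has stationary increments, with spectral density $(\kappa^2+\|\omega\|^2)^{-s}$, where $\kappa\ge0$, $s>d/2$, and $(d,s)\ne(1,1)$. We find all such fields for which spline interpolation is the conditional mean on every sufficiently fine dilate of a given lattice. They are exactly the sums of a Gaussian field with a random gain and a family of plane waves whose frequencies are drawn from the spectral density, independently of their amplitudes and in orbits of the point group of the lattice. No moment beyond the second is assumed, and nothing is assumed about conditional variances. Within this class, the only ergodic solution is Gaussian. For self-similar fields, optimality on a single grid characterizes the fractional Brownian field up to a random gain. The classification fails for $d=s=1$. With i.i.d. measurement noise of finite nonzero variance, the smoothing spline is optimal on all fine grids only if both signal and noise are Gaussian.

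**Index Terms**—Exchangeability, fractional Brownian field, kriging, linear regression, Matérn field, polyharmonic splines, Wiener filter.

## I. INTRODUCTION

Sampled images are most often reconstructed by linear filtering. The statistical justification is the correspondence between splines, kriging, and Gaussian processes [2], [3], recently formulated in great generality in [4]. For uniform grids, Tirosh, Van De Ville, and Unser [1] showed that the best linear estimator of a field with a power-law spectrum is a polyharmonic spline. They claimed optimality against nonlinear methods only for fractional Brownian fields.

Many non-Gaussian fields have the same spectrum. This raises the question of which of them leave no room for nonlinear improvement. Three lines of work bear on it.

1) *Specific models.* Amini *et al.* [5] studied one-dimensional first-order autoregressive processes, and found linear Bayesian interpolators for stable innovations and for Lévy processes. The latter fact is also known as the harness property [6]. Bevilacqua and Araya [7] give conditions under which kriging is asymptotically optimal for functions of Gaussian fields.

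2) *Linear regression on arbitrary measurements.* Hardin [8] showed that, apart from low-dimensional cases, a process is elliptically distributed if regression is linear on every finite family of its linear functionals. This hypothesis is much stronger than one about grid samples.

3) *Two conditional moments.* Gaussian laws, and some relatives, can be identified when conditional variances are prescribed along with conditional means [9]–[11]. Aru and Woessner [12] characterize distribution-valued fractional Gaussian fields in this way, using fourth-moment bounds as well.

We assume only that the conditional mean given grid samples is linear. The answer is then not just the Gaussian scale mixtures. To see why, take $f(x)=\cos(\xi x+\phi)$, where $\phi$ is uniform and $\xi$ has a probability density proportional to the spectrum $S$. The samples reveal $\xi$ up to aliasing. The posterior weight of each alias is proportional to $S$, and these are exactly the weights that the Wiener filter uses. The conditional mean is therefore linear on every grid. Sums of such waves are familiar from spectral simulation [13] and random Fourier features [14].

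We make three contributions, all for $(d,s)\neq(1,1)$. First, we prove a deterministic property of splines: an operator that commutes with the interpolation projectors of all refinements of a grid must be localized in frequency, up to aliasing and lattice symmetry. Second, we use it to show that Gaussian fields and random waves account for *all* fractal-like and Matérn fields whose MMSE interpolator is linear on every fine grid. To our knowledge, no such classification was known. Third, we deduce a converse to [1]: a self-similar field with the fractional Brownian spectrum, for which the polyharmonic spline is optimal on one grid, is a fractional Brownian field times an independent gain.

Section II sets up the model, and Section III states the classification. Section IV proves it, and Section V derives its consequences. The spline property is proved in Appendix I.

## II. MATHEMATICAL PRELIMINARIES

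### A. Notation

- $\Lambda\subset\mathbb R^d$ is a fixed lattice, for instance $\mathbb Z^d$. Its dual is $\Lambda^*=\{k:\langle k,\lambda\rangle\in2\pi\mathbb Z\text{ for all }\lambda\in\Lambda\}$. The grid of step $a>0$ is $a\Lambda$.
- $G$ is the finite group of orthogonal matrices that preserve $\Lambda$. It contains $-I$.
- A function or set of frequencies is *$a$-periodic* if it is invariant under translation by $\Lambda^*/a$. It is *$a$-symmetric* if it is also $G$-invariant.
- $e_x(\omega)=e^{j\langle\omega,x\rangle}$. A function $g$ is *Hermitian* if $g(-\omega)=\overline{g(\omega)}$.
- The spectral density is
$$S(\omega)=(\kappa^2+\|\omega\|^2)^{-s},\qquad \kappa\ge0,\quad s>d/2. \tag{1}$$
We write $S(B)=\int_BS\,d\omega$ and $\mathcal H=L_2(S\,d\omega)$, with inner product $\langle\cdot,\cdot\rangle_S$.

### B. Stochastic Model

*Definition 1:* An *$S$-field* is a linear map $f$ from $\mathcal H$ to zero-mean random variables such that $f(g)$ is real for Hermitian $g$,
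$$E\{f(g)\overline{f(g')}\}=\langle g,g'\rangle_S,$$
and the law of $(f(e_xg))_{g\in\mathcal H}$ does not depend on $x\in\mathbb R^d$.

For $\kappa>0$, this is any strictly stationary field with Matérn covariance, whose value at $x$ is $f(e_x)$. For $\kappa=0$ and $H=s-d/2<1$, it is any field with stationary increments $f(e_x-e_y)$ and the fractional Brownian variogram. For $\kappa=0$ and $H\ge1$, higher-order increments are used [3].

We take the underlying $\sigma$-field to be generated by $f$. Translations then act on random variables through measure-preserving operators $U_x$, with $U_xf(g)=f(e_xg)$. They form a strongly continuous unitary group on a separable $L_2$ space. We denote the $\sigma$-field of invariant events by $\mathcal I$. The field is *ergodic* if $\mathcal I$ is trivial.

### C. Spline Interpolation

Let $\mathcal H_a$ be the subspace of $a$-periodic functions in $\mathcal H$. It is the closure of the finite sums $\sum_{\lambda\in a\Lambda}h_\lambda e_\lambda$ that belong to $\mathcal H$. Hence
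$$\mathcal F_a=\sigma(f(h):h\in\mathcal H_a)$$
is the information in the samples on $a\Lambda$, or in their increments when $\kappa=0$. The orthogonal projector onto $\mathcal H_a$ is
$$P_ag(\omega)=\frac1{S_a(\omega)}\sum_{k\in\Lambda^*/a}g(\omega+k)S(\omega+k),\qquad S_a(\omega)=\sum_{k\in\Lambda^*/a}S(\omega+k). \tag{2}$$
Thus, on a coset $\theta$ of $\Lambda^*/a$, the function $P_ag$ is the mean of $g$ under the probability
$$\pi_\theta(\xi)=S(\xi)/S_a(\xi),\qquad\xi\in\theta. \tag{3}$$
The projector commutes with bounded $a$-periodic multipliers. Also, $P_{a/n}\to I$ strongly as $n\to\infty$, by (18) below. We write $\mathcal R_a=\ker P_a$.

The best linear estimate of $f(g)$ from the samples is $f(P_ag)$. It corresponds to the interpolation kernel with Fourier transform proportional to $S/S_a$. For $\kappa=0$, this is the cardinal polyharmonic spline of order $2s$ in [1].

*Definition 2:* The field $f$ is *spline-optimal at step $a$* if
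$$E\{f(g)\mid\mathcal F_a\}=f(P_ag)\quad\text{for all }g\in\mathcal H. \tag{4}$$

Equivalently, no nonlinear estimator has a smaller mean square error than the spline.

## III. CLASSIFICATION OF THE SPLINE-OPTIMAL FIELDS

### A. Wave Models

The aliases of $\xi$ determine those of $R\xi$ for every $R\in G$, so waves may occur in $G$-orbits. Their amplitudes lie in
$$\mathcal Z=\{z\in\mathbb C^G:z_{-R}=\overline{z_R}\}.$$
To describe their phases, let $\mathbb M$ be the additive group generated by the matrices in $G$. Let $\chi_1,\chi_2,\dots$ be independent, Haar-distributed characters of $\mathbb M$. The variables $\chi_n(R)$, $R\in G$, have mean zero and are orthonormal.

*Definition 3:* A *wave model* is a field
$$f(g)=\sqrt V\,X(g)+\sum_n\sum_{R\in G}z_{n,R}\,\chi_n(R)\,g(R\xi_n). \tag{5}$$
Here $X$ is a Gaussian $S$-field, $V\ge0$, and the three objects $X$, $(\chi_n)$, and $(V,(\xi_n,z_n)_n)$ are independent. The last one is specified as follows.

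1) If $\kappa>0$, the $\xi_n$ are i.i.d. with density $S/S(\mathbb R^d)$ and are independent of $(V,(z_n))$. The law of $(V,(z_n))$ is arbitrary subject to $E\{V+\sum_n\|z_n\|^2/S(\mathbb R^d)\}=1$.

2) If $\kappa=0$, there is a random measure $\nu$ on $\mathcal Z\setminus\{0\}$ such that, given $(V,\nu)$, the pairs $(\xi_n,z_n)$ form a Poisson process of intensity $S(\xi)d\xi\,\nu(dz)$. The law of $(V,\nu)$ is arbitrary subject to $E\{V+\int\|z\|^2d\nu\}=1$.

When $G=\{\pm I\}$, as in one dimension, each wave is a single sinusoid with a uniform phase.

*Proposition 1:* A wave model is an $S$-field, and it is spline-optimal at every step.

*Proof:* The random phases make the terms of (5) orthogonal. Since $S$ is $G$-invariant, the normalization gives $E|f(g)|^2=\|g\|_S^2$. Translation by $x$ multiplies $\chi_n$ by the character $M\mapsto e^{j\langle M\xi_n,x\rangle}$, which preserves its law. Hence $f$ is an $S$-field.

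Now condition on $V$, on $\nu$ if present, on $X|_{\mathcal H_a}$, on all $z_n$ and $\chi_n$, and on the cosets $\theta_n=\xi_n+\Lambda^*/a$. This information contains $\mathcal F_a$. The conditional mean of $X(g)$ is $X(P_ag)$. The conditional law of $\xi_n$ is $\pi_{\theta_n}$; for $\kappa=0$ this is the marking theorem for Poisson processes. Since $R$ preserves both $S$ and $\Lambda^*$, the conditional mean of $g(R\xi_n)$ is $(P_ag)(R\xi_n)$. Summing gives $f(P_ag)$, which is $\mathcal F_a$-measurable. ∎

### B. Main Result

*Theorem 1:* Let $S$ be given by (1) with $(d,s)\neq(1,1)$, and let $f$ be an $S$-field. The following are equivalent.

1) For some $a_0>0$, $f$ is spline-optimal at every step $a<a_0$.
2) $f$ is spline-optimal at every step.
3) $f$ has the law of a wave model.

By Proposition 1, only the implication from 1) to 3) remains. It is proved in Section IV. The two cases of Definition 3 parallel the representations of exchangeable-increment processes on bounded and unbounded intervals [15]. Here the exchangeability is in frequency, and it is a conclusion of the theorem.

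### C. Frequency Localization

The proof rests on the following deterministic result. It is the only place where $(d,s)\ne(1,1)$ is used, and its proof is in Appendix I.

*Proposition 2:* Let $(d,s)\ne(1,1)$. Let $A$ be a bounded self-adjoint operator on $\mathcal R_a$ that commutes with the restrictions of all $P_{a/n}$, $n\ge1$. Then $A$ commutes with multiplication by every bounded $a$-symmetric function.

This converts information on conditional means into information on conditional covariances.

*Lemma 1:* Let $(d,s)\ne(1,1)$, and let $F$ be a bounded linear map from $\mathcal H$ to square-integrable random variables. Suppose that $\sigma$-fields $\mathcal E_n\supset\mathcal E_1$ satisfy $E\{F(g)\mid\mathcal E_n\}=F(P_{a/n}g)$ for all $g$ and $n$. Then $\Gamma(u,v)=E\{F(u)\overline{F(v)}\mid\mathcal E_1\}$ satisfies
$$\Gamma(mu,v)=\Gamma(u,\bar mv) \tag{6}$$
for all $u,v\in\mathcal R_a$ and all bounded $a$-symmetric $m$.

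*Proof:* For a real, bounded, $\mathcal E_1$-measurable $Y$, define $A$ on $\mathcal R_a$ by $\langle Au,v\rangle_S=E\{YF(u)\overline{F(v)}\}$. Conditioning on $\mathcal E_n$ gives
$$\langle AP_{a/n}u,v\rangle_S=\langle AP_{a/n}u,P_{a/n}v\rangle_S=\langle Au,P_{a/n}v\rangle_S.$$
Proposition 2 applies, and $Y$ is arbitrary. ∎

## IV. PROOF OF THE CLASSIFICATION

Throughout this section, $(d,s)\ne(1,1)$ and $f$ satisfies condition 1) of Theorem 1. We split each realization into its spectral lines and a remainder, and identify the two parts separately.

### A. Separation of the Spectral Lines

The conditional covariance of $f$ given $\mathcal I$ is translation invariant. Its spectral measure $\mu$ is an $\mathcal I$-measurable random measure with
$$E\{f(g)\overline{f(g')}\mid\mathcal I\}=\int g\overline{g'}\,d\mu,\qquad E\mu=S\,d\omega.$$
By isometry, $f$ extends to $\mathcal I$-measurable random functions $g$ with $E\int|g|^2d\mu<\infty$.

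Let $\mathcal A$ be the random set of atoms of $\mu$, and let $\mu_c$ be the nonatomic part. Put $f_p(g)=f(g1_{\mathcal A})$ and $f_c=f-f_p$. Then
$$f_p(g)=\sum_{\xi\in\mathcal A}c(\xi)g(\xi),\qquad c(\xi)=f(1_{\{\xi\}}),$$
with $c=0$ off $\mathcal A$. Since $U_xc(\xi)=e_x(\xi)c(\xi)$, the modulus of $c(\xi)$ is invariant. Hence $|c(\xi)|^2=\mu\{\xi\}$. Almost surely, $\mathcal A$ avoids any given Lebesgue-null set.

Call $a<a_0$ *good* if the following hold for every $b=a/n$, $n\geq1$.

- Every event invariant under $b\Lambda$ belongs to $\mathcal I$.
- Almost surely, distinct points of $G\mathcal A$ are incongruent modulo $\Lambda^*/b$.

Almost every $a<a_0$ is good. Indeed, by the spectral theorem, the first property can fail only if $\Lambda^*/b$ contains one of the countably many nonzero eigenfrequencies of $(U_x)$. For each realization, the second fails for only countably many $b$, and Fubini's theorem applies.

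Fix a good $a$, and let $\operatorname{Av}_\lambda$ denote the limit of averages over growing boxes in $a\Lambda$. By the mean ergodic theorem, $E\{Y\mid\mathcal I\}=\operatorname{Av}_\lambda U_\lambda Y$. Taking $Y=|f(h)|^2$ with $h\in\mathcal H_a$ shows that the periodization of $\mu$ is $\mathcal F_a$-measurable.

Enumerate the atoms of this periodization measurably as cosets $\theta_1,\theta_2,\dots$ Each $\theta_i$ contains exactly one point $\xi_i$ of $\mathcal A$. With $c_i=c(\xi_i)$, dominated convergence gives, in $L_2$,
$$c_ig(\xi_i)=f(g1_{\theta_i})=\operatorname{Av}_\lambda e^{-j\langle\theta_i,\lambda\rangle}f(e_\lambda g).$$
Taking $g\in\mathcal H_a$ shows that $c_i$ is $\mathcal F_a$-measurable. For general $g$, (4) yields
$$E\{c_ig(\xi_i)\mid\mathcal F_a\}=c_i\,(P_ag)(\theta_i). \tag{7}$$
Summing over $i$, we obtain
$$E\{f_p(g)\mid\mathcal F_a\}=f_p(P_ag),\qquad E\{f_c(g)\mid\mathcal F_a\}=f_c(P_ag). \tag{8}$$
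Lemma 1 therefore applies to both parts, with $\mathcal E_n=\mathcal F_{a/n}$.

We will use refining finite partitions of $\mathbb R^d$ into $a$-symmetric cells whose diameters, modulo $G$ and $\Lambda^*/a$, tend to zero. We call these *fine partitions*.

### B. The Continuous Part

Put $\mathcal G_a=\mathcal F_a\vee\mathcal I$.

*Proposition 3:* There is an $\mathcal I$-measurable $V\ge0$ such that $\mu_c=VS\,d\omega$. For every good $a$ and all $u,v\in\mathcal R_a$,
$$E\{f_c(u)\mid\mathcal G_a\}=0,\qquad E\{f_c(u)\overline{f_c(v)}\mid\mathcal G_a\}=V\langle u,v\rangle_S. \tag{9}$$

*Proof:* We first prove the left identity. Let $Y$ be $\mathcal F_a$-measurable with $|Y|\le1$. For an $a$-symmetric set $B$, put
$$W_B=E\{Yf_c(1_Bu)\mid\mathcal I\}=\operatorname{Av}_\lambda(U_\lambda Y)f_c(1_Be_\lambda u).$$
If $B$ and $B'$ are disjoint, then (6) gives
$$E\{W_B\overline{W_{B'}}\}=E\{Yf_c(1_Bu)\overline{W_{B'}}\}=0.$$
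The variables $f_c(1_Bu)$ are also orthogonal given $\mathcal I$. By Bessel's inequality, for any fine partition,
$$E|W_{\mathbb R^d}|^2=\sum_BE|W_B|^2\le E\Big\{\max_B\int_B|u|^2d\mu_c\Big\}.$$
The right side tends to zero because $\mu_c$ has no atoms. Hence $W_{\mathbb R^d}=0$ for every $Y$, which proves the identity.

It follows that $\int u\bar h\,d\mu_c=0$ almost surely for $u\in\mathcal R_a$ and $h\in\mathcal H_a$. Take $u=(\phi(\cdot+k)-\phi)/S$, where $k\in\Lambda^*/a$ and $\phi$ is continuous with compact support off $\Lambda^*/a$. Take $h$ to be the indicator of the periodized support of $\phi$. This shows that the measure $\mu_c/S$ is invariant under $\Lambda^*/a$. For a countable dense set of good steps, these lattices generate a dense subgroup of $\mathbb R^d$. Hence $\mu_c/S$ is a multiple $V$ of Lebesgue measure.

We can now apply Lemma 1 with $\mathcal E_n=\mathcal G_{a/n}$. Let $\Gamma$ be the resulting conditional covariance. Choose an $a$-periodic set whose $G$-images partition $\mathbb R^d$ up to a null set. By linearity, we may assume that $u$ is supported in one image $D$ and $v$ in an image $RD$. For $\lambda\in a\Lambda$, the $a$-symmetric extension of $e_\lambda|_D$ equals $e_{R\lambda}$ on $RD$. Hence (6) gives
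$$U_\lambda\Gamma(u,v)=\Gamma(e_\lambda u,e_\lambda v)=\Gamma(u,e_{\lambda-R\lambda}v). \tag{10}$$

If $R=I$, then $\Gamma(u,v)$ is invariant. It therefore equals its conditional mean given $\mathcal I$, which is $V\langle u,v\rangle_S$.

If $R\ne I$, let $(v_i)$ be an orthonormal basis of the elements of $\mathcal R_a$ supported in $RD$. The preceding case and Bessel's inequality give $\sum_i|\Gamma(u,v_i)|^2\le V^2\|u\|_S^2$. So $\Gamma(u,\cdot)$ tends to zero almost surely along any weakly null sequence of such elements. Take $\lambda=n\lambda_0$ with $R\lambda_0\neq\lambda_0$. By the Riemann–Lebesgue lemma, the right side of (10) tends to zero. The left side has a fixed law. Thus $\Gamma(u,v)=0=V\langle u,v\rangle_S$. ∎

*Proposition 4:* Given $\mathcal K=\mathcal I\vee\sigma(f_p)$, the field $f_c$ is centered Gaussian with covariance $V\langle\cdot,\cdot\rangle_S$.

The proof adapts the tail estimate used in [9], [10] to obtain all moments. It then uses the algebraic fact that operators which can be moved between the arguments of a form of degree at least three commute inside that form [17].

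*Proof:* On $\{V=0\}$ there is nothing to prove. Condition on $\{V>0\}$, put $X=f_c/\sqrt V$, and use only Hermitian functions.

Call $(P,\mathcal G)$ *admissible* if it is a translate $(e_xP_ae_{-x},U_x\mathcal G_a)$ with $a$ good. By (9), given $\mathcal G$, the variable $X(g)$ has mean $X(Pg)$ and variance $\|g-Pg\|_S^2$. Moreover, $\mathcal K\subset\mathcal G$. Indeed, the $\xi_i$ are $\mathcal I$-measurable, the $c_i$ are $\mathcal F_a$-measurable, and $\mathcal K$ is preserved by translations.

*Step 1: Moments.* Let $P=P_a$ and $P'=e_xPe_{-x}$, with $x\ne0$ small. Let $\varrho=|P_ae_x|^2$, computed from (2). Then $1/2\le\varrho<1$ almost everywhere. On the range of $P$ we have $PP'=\varrho$, and on the range of $P'$ we have $P'P=\varrho$. In particular, the two ranges meet only in zero.

Fix $\delta>0$. Let $N(t)$ be the supremum of $\Pr(|X(h)|>t)$ over all $h$ in either range that have norm at most one and vanish off $\{\varrho\le1-\delta\}$. For such an $h$ in the range of $P$, put
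$$h_1=P'(h/\varrho),\qquad h_2=(I-P')\big(h/(1-\varrho)\big).$$
Then $Ph_1=Ph_2=h$, and both norms are at most some $C=C(\delta)$. Apply Chebyshev's inequality first given $\mathcal G$ and then given $\mathcal G'$. For $t\ge4C$,
$$\Pr(|X(h)|>t)\le2\Pr\big(|X(h_1)|>t/2,\ |X(h_2)|>t/2\big)\le8C^2t^{-2}N\big(t/(2C)\big).$$
The same holds with $P$ and $P'$ exchanged. By iteration, $N$ decays faster than any power.

Let $\mathcal D$ be the space of $g$ for which $X(g)$ has all moments. Letting $\delta\to0$ and refining the grid shows that $\mathcal D$ is dense. Every admissible $P$ preserves $\mathcal D$, since conditional expectation contracts $L_p$ norms.

*Step 2: Wick polynomials.* For $g_i\in\mathcal D$, define
$$[g_1,\dots,g_k]=\partial_{t_1}\cdots\partial_{t_k}\exp\Big(X\big(\textstyle\sum t_ig_i\big)-\tfrac12\big\|\sum t_ig_i\big\|_S^2\Big)\Big|_{t=0}.$$
This polynomial is symmetric and multilinear, and it factors over mutually orthogonal groups of arguments. We claim that, for every admissible pair and every $k\ge1$,
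$$E\{[u_1,\dots,u_k]\mid\mathcal G\}=0\quad\text{if all }u_i\in\mathcal D\cap\ker P. \tag{11}$$
For $k=1,2$, this is (9). Let $k\ge3$, and assume (11) for smaller orders.

For a bounded $\mathcal G$-measurable $Y$, put $T(g_1,\dots,g_k)=E\{Y[g_1,\dots,g_k]\}$. By Cauchy–Schwarz, $T$ is $\mathcal H$-continuous in each argument separately. Split each argument into its components in the range and kernel of $P$. Terms with between one and $k-1$ kernel components vanish by induction. Hence, for each $i$,
$$T(g_1,\dots,Pg_i,\dots,g_k)=T(Pg_1,\dots,Pg_k). \tag{12}$$
So $P$ can be moved from any argument to any other.

Take $Y$ to be $\mathcal G_a$-measurable. Then (12) holds for both $Q=P_{a/2^n}$ and $Q'=P_{a/3^l}$. The functional
$$g\mapsto T(g,Qu_2,Q'u_3,u_4,\dots,u_k)$$
is therefore unchanged when $g$ is replaced by $Qg$ or by $Q'g$. Its representing vector lies in $\mathcal H_{a/2^n}\cap\mathcal H_{a/3^l}=\mathcal H_a$, so it vanishes at $u_1\in\mathcal R_a$. Letting $n\to\infty$ and then $l\to\infty$ proves (11) for $P_a$. Translates follow by stationarity.

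Finally, let $Y$ be $\mathcal K$-measurable and $k\ge1$. By (11), both sides of (12) now equal $T(g_1,\dots,g_k)$ for every admissible $P$. The vector representing $T$ in its first argument thus lies in the ranges of both projectors of Step 1. Hence $T=0$. So, given $\mathcal K$, each $X(g)$ with $g\in\mathcal D$ has the moments, and hence the law, of a centered Gaussian variable of variance $\|g\|_S^2$. Density completes the proof. ∎

### C. The Spectral Lines

*Lemma 2:* Let $a$ be good. Given $\mathcal F_a$, the frequency $\xi_i$ has law $\pi_{\theta_i}$. Moreover, $\xi_i$ and $\xi_l$ are conditionally independent on the event $\theta_l\notin G\theta_i$.

*Proof:* The first statement is (7). For the second, let $u,v\in\mathcal R_a$. By (6), $f_p(1_Bu)$ and $f_p(1_{B'}v)$ are orthogonal given $\mathcal F_a$ for distinct cells $B,B'$ of a fine partition. We may choose the cells containing $\theta_i$ and $\theta_l$, since this choice is $\mathcal F_a$-measurable. In the limit, $f(1_{G\theta_i}u)$ and $f(1_{G\theta_l}v)$ are conditionally orthogonal.

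Next multiply $u$ and $v$ by indicators of periodic sets from a countable base, chosen to isolate $\theta_i$ and $\theta_l$ within their orbits. This gives
$$E\{c_iu(\xi_i)\overline{c_lv(\xi_l)}\mid\mathcal F_a\}=0.$$
With $u=g-P_ag$ and $v=g'-P_ag'$, we see that $g(\xi_i)$ and $g'(\xi_l)$ are conditionally uncorrelated for all bounded $g,g'\in\mathcal H$. ∎

For $\xi\in G\mathcal A$, put $z(\xi)=(c(R\xi))_{R\in G}$. Let $c^\xi$ be the function $c$ with its values on $G\xi$ set to zero. The next result says that the location of a wave carries no information about anything else.

*Proposition 5:* For every measurable $\Phi\ge0$, the measure
$$B\mapsto E\sum_{\xi\in\mathcal A\cap B}\Phi\big(z(\xi),V,c^\xi\big) \tag{13}$$
is a multiple, possibly infinite, of $S(B)$.

*Proof:* By a monotone class argument, we may assume that $\Phi\le1$ and that, for some $\delta>0$ and some compact shell $Q\not\ni0$:

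- $\Phi$ vanishes unless $|c(\xi)|\ge\delta$;
- $\Phi$ depends on $c^\xi$ only through the points of $Q$ at which $|c^\xi|\ge\delta$, and its values there.

The measure (13) is then $mS\,d\omega$ with $0\le m\le\delta^{-2}$. We must show that $m$ is constant.

Take a good $a$ so small that $Q$ lies inside the Voronoi cell of $\Lambda^*/a$. Let $\hat\theta_l$ be the representative of $\theta_l$ in that cell. Define $\Phi_i$ as $\Phi(z(\xi_i),V,c^{\xi_i})$, but with each line $\xi_l$ of $c^{\xi_i}$ moved to $\hat\theta_l$.

The variable $\Phi_i$ is $\mathcal F_a$-measurable. For $z(\xi_i)$, this follows from the second property of good steps. For $V$, it follows from $V\|h\|_S^2=\operatorname{Av}_\lambda|f_c(e_\lambda h)|^2$ with $h\in\mathcal H_a$. By the first part of Lemma 2, the measure $E\sum_i\Phi_i\delta_{\xi_i}$ is a mixture of the laws (3). It therefore has an $a$-periodic density $m_a$ with respect to $S\,d\omega$.

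Let $N_a$ be the number of indices $l$ with $\hat\theta_l\in Q$ and $|c_l|\ge\delta$. Put $\varepsilon_a=\sup_Q(1-S/S_a)$. As $a\to0$, we have $\varepsilon_a\to0$, while $EN_a\le\delta^{-2}\int_QS_a$ stays bounded.

Moving the lines changes the value of $\Phi$ only if $\xi_l\ne\hat\theta_l$ for one of these indices with $\theta_l\notin G\theta_i$. By the pairwise independence in Lemma 2, this has probability at most $\min(1,\varepsilon_aN_a)$ given $\mathcal F_a$ *and* $\xi_i$. Hence $|m-m_a|\le\eta_a$, where
$$\eta_aS\,d\omega=E\sum_i1_{\{|c_i|\ge\delta\}}\min(1,\varepsilon_aN_a)\,\delta_{\xi_i}.$$
The function $\eta_a$ is also $a$-periodic. For compact $Q'\not\ni0$,
$$\int_{Q'}\eta_aS\,d\omega\le\delta^{-2}E\{\mu(Q')\min(1,\varepsilon_aN_a)\}\longrightarrow0.$$

For $k\in\Lambda^*$, periodicity gives $|m(\cdot+k/a)-m|\le2\eta_a$. Since $m$ is bounded, $m(\cdot+k/a)-m\to0$ in $L_{1,\mathrm{loc}}(\mathbb R^d)$ along good steps. Given $t>0$, choose good $a,a'\to0$ with $1/a'=1/a+t$. This is possible because almost every small step is good. Subtracting the two limits gives $m(\cdot+tk)=m$. Since $\Lambda^*$ spans $\mathbb R^d$, the function $m$ is constant. ∎

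### D. Completion of the Proof of Theorem 1

The passage from an identity such as (13) to a mixed binomial or Poisson process is classical [15], [16]. We give the argument in the form needed here.

Proposition 5 remains true with $G\mathcal A$ in place of $\mathcal A$. To see this, write each point of $G\mathcal A$ as $R\xi$ with $\xi\in\mathcal A$, and divide by the number of such representations. That number is the number of nonzero entries of $z(\xi)$. Then use that $z(R\xi)$ is a permutation of $z(\xi)$ and that $S$ is $G$-invariant.

Almost surely, each orbit in $G\mathcal A$ has $|G|$ points. Select one point $\xi$ from each orbit, uniformly and independently. Let $\Pi$ be the set of resulting pairs $(\xi,z(\xi))$. Then
$$f_p(g)=\sum_{(\xi,z)\in\Pi}\sum_{R\in G}z_R\,g(R\xi), \tag{14}$$
and, for every $\Phi\ge0$,
$$E\sum_{(\xi,z)\in\Pi}1_B(\xi)\,\Phi\big(z,V,\Pi\setminus\{(\xi,z)\}\big)\ \propto\ S(B). \tag{15}$$

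Suppose that $0<S(B)<\infty$ and $\delta>0$. List in random order the finitely many points of $\Pi$ with $\xi\in B$ and $\|z\|\ge\delta$. By (15), each frequency has density $1_BS/S(B)$ given $V$, its own amplitude, and all other points. So these frequencies are i.i.d. given $V$, their amplitudes, and the unlisted points.

If $\kappa>0$, take $B=\mathbb R^d$ and let $\delta\to0$. Order the amplitudes by decreasing norm, break ties at random, and append zero amplitudes if there are finitely many. This gives case 1) of Definition 3.

If $\kappa=0$, put $B_n=\{\|\omega\|\ge1/n\}$, $N_n=\Pi(B_n\times\cdot)$, and $\mathcal T_n=\sigma(V,N_n,N_{n+1},\dots)$. Then $S(B_n)\uparrow\infty$, and $N_n/S(B_n)$ is a reverse martingale. It converges vaguely on $\mathcal Z\setminus\{0\}$ to a random measure $\nu$. For continuous $\phi\ge0$ with compact support away from $\xi=0$ and $z=0$, and for large $n$,
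$$E\{e^{-\sum_\Pi\phi}\mid\mathcal T_n\}=\prod_{z\in N_n}\Big(1-\frac{\int(1-e^{-\phi(\xi,z)})S(\xi)d\xi}{S(B_n)}\Big).$$
This converges to $\exp(-\iint(1-e^{-\phi})S\,d\xi\,d\nu)$, which gives case 2).

It remains to introduce the phases. By stationarity, the law of $(V,\Pi)$ is unchanged when every $z_{n,R}$ is multiplied by $e^{j\langle R\xi_n,x\rangle}$. Finitely many of the frequencies always have a joint density. So, almost surely, $\sum_nM_n\xi_n\ne0$ for every nonzero finitely supported sequence $(M_n)$ in $\mathbb M$.

Now take $x$ uniform in a growing cube. By Weyl's criterion, the characters $M\mapsto e^{j\langle M\xi_n,x\rangle}$ converge in law, given $(V,\Pi)$, to independent Haar characters. Multiplying $z_{n,R}$ by $\chi_n(R)$ therefore preserves the law of $(V,\Pi)$.

Together with (14) and Proposition 4, this yields (5). The normalization follows from $E|f(g)|^2=\|g\|_S^2$. ∎

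## V. CONSEQUENCES FOR FRACTAL MODELING

### A. Ergodic and Self-Similar Fields

*Corollary 1:* Let $(d,s)\ne(1,1)$. An ergodic $S$-field is spline-optimal at all sufficiently small steps if and only if it is Gaussian.

*Proof:* Ergodicity gives $\mu=S\,d\omega$. Hence $\mathcal A$ is empty and $V=1$, and Proposition 4 applies. The converse is Proposition 1. ∎

In particular, for $(d,s)\neq(1,1)$, a fractional or Matérn field driven by non-Gaussian Lévy noise of finite variance has a strictly better nonlinear interpolator on some arbitrarily fine grids.

For $\kappa=0$ and $H=s-d/2$, call $f$ *self-similar* if the field $g\mapsto b^{-H}f(g(b\,\cdot))$ has the law of $f$ for all $b>0$.

*Corollary 2:* Let $\kappa=0$ and $(d,s)\ne(1,1)$. A self-similar $S$-field is spline-optimal at one step if and only if it has the law of $\sqrt V X$, where $X$ is the fractional Brownian field and $V\ge0$ is independent of $X$ with $EV=1$.

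*Proof:* Self-similarity carries (4) from one step to all steps. By Proposition 5, there is a measure $\eta$ on $(0,\infty)$, of mass at most one, such that
$$E\sum_{\xi\in\mathcal A\cap B}|c(\xi)|^2\,\delta_{|c(\xi)|}=S(B)\,\eta.$$
The rescaled field has lines $b\xi$ with coefficients $b^{-H}c(\xi)$, and $S(B/b)=b^{2H}S(B)$. Hence $\eta$ is invariant under all dilations. Being finite, it is zero, so there are no waves. The converse is Proposition 1. ∎

Thus, for $(d,s)\ne(1,1)$, every ergodic, self-similar, non-Gaussian $S$-field can be interpolated strictly better than by the spline on *every* grid $a\Lambda$. The Rosenblatt process is an example.

*Corollary 3:* Let $(d,s)\ne(1,1)$. An $S$-field is spline-optimal on every lattice if and only if it has the law of (5) with $G$ replaced by $\{\pm I\}$.

*Proof:* For necessity, apply Theorem 1 to a lattice whose point group is $\{\pm I\}$. For sufficiency, note that the proof of Proposition 1 uses only that the matrices in (5) preserve the lattice and $S$. ∎

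### B. The Exceptional Case

Theorem 1 is false for $d=s=1$. For $\kappa=0$, a centered Poisson process has piecewise linear interpolation as its conditional mean [5], [6].

For $\kappa>0$, take the symmetric random telegraph signal. By the Markov property, its conditional mean is an odd function of the two neighboring samples. Every odd function on $\{\pm1\}^2$ is linear.

After scaling, both examples are ergodic, non-Gaussian $S$-fields. They are not wave models, since an ergodic wave model is Gaussian.

### C. Noisy Measurements

Suppose now that each sample is corrupted by i.i.d. noise $n_\lambda$, independent of $f$, with mean zero and variance $0<\sigma^2<\infty$. The observations are
$$y(h)=f(h)+n(h),\qquad n(h)=\sum_\lambda h_\lambda n_\lambda,\qquad h=\sum_\lambda h_\lambda e_\lambda\in\mathcal H_a. \tag{16}$$
For $\kappa=0$, the best linear estimator is the smoothing spline of [1].

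*Proposition 6:* Let $f$ be an $S$-field, with any $s>d/2$. The conditional mean of every $f(g)$ given (16) is linear for all sufficiently small $a$ if and only if both $f$ and the noise are Gaussian.

This case is much easier than Theorem 1. It follows from a classical characteristic-function argument [18], [19], which we give in Appendix II.

## VI. CONCLUSION

For fractal-like and Matérn spectra with $s>d/2$ and $(d,s)\ne(1,1)$, we have described all $S$-fields for which spline interpolation is the MMSE estimator on every fine grid. They depart from the Gaussian model in only two ways: a global random gain, and spectral lines whose frequencies follow the spectral density. Ergodicity removes both, and self-similarity removes the lines.

The results concern exact optimality. They do not measure the gain available to nonlinear methods, and they do not classify the exceptional case $d=s=1$ or fields of infinite variance.

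## APPENDIX I
## PROOF OF PROPOSITION 2

We transfer $A$ to an operator $B$ on unweighted $L_2$. We then show that, in the space domain, $B$ is a combination of symmetries of the grid with constant coefficients.

Renaming $a\Lambda$ as $\Lambda$, we take $a=1$. Let $\mathcal C$ be the Voronoi cell of $\Lambda^*$, and let $L_2=L_2(d\omega)$. For $\psi\in L_2$, use the pointwise formula (2) to define
$$J_n\psi=\psi-P_{1/n}\psi,\qquad J=J_1.$$
For $\omega\in n\mathcal C$ and $k\in\Lambda^*\setminus\{0\}$,
$$\|\omega+nk\|\ge n\|k\|/2. \tag{17}$$
On each coset, $P_{1/n}\psi$ is the best constant approximation to $\psi$. Comparing it with the constant $\psi(\omega)$, $\omega\in n\mathcal C$, and using (17), we get
$$\|J_n\psi\|_S\le Cn^{-s}\|\psi\|_2. \tag{18}$$
We also have $J_n=(I-P_{1/n})J$. The map $J:L_2\to\mathcal R_1$ is injective, because $L_2$ contains no nonzero periodic function. Its range is dense, because $L_2\cap\mathcal H$ is dense in $\mathcal H$.

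### A. Transfer to $L_2$

Let $g=AJ\psi$. By commutation and (18),
$$\|g-P_{1/n}g\|_S\le Cn^{-s}\|\psi\|_2.$$
Let $k$ belong to a fixed basis of $\Lambda^*$. The function $P_{1/n}g$ has period $nk$, and $S\ge C^{-1}n^{-2s}$ on the ball of radius $n(1+\|k\|)$. Hence
$$\int_{\|\omega\|\le n}|g(\omega+nk)-g(\omega)|^2d\omega\le C\|\psi\|_2^2.$$
For an integer $m$, compare both $g(\omega)$ and $g(\omega+mk)$ with $g(\omega+(n+m)k)$, and let $n\to\infty$. This bounds $\|g-g(\cdot+mk)\|_2$ independently of $m$. Adding over the basis gives
$$\sup_{k\in\Lambda^*}\|g-g(\cdot+k)\|_2\le C\|\psi\|_2.$$

Let $\psi'$ be a weak limit point of the averages of $g-g(\cdot+k)$ over growing boxes of $\Lambda^*$. Averages of translates of an $L_2$ function tend to zero. Hence $\psi'-\psi'(\cdot+l)=g-g(\cdot+l)$ for each $l\in\Lambda^*$. So $g-\psi'$ is periodic, and $g=J\psi'$.

Setting $B\psi=\psi'$ defines a bounded linear operator on $L_2$, and
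$$AJ_n=J_nB\quad\text{for all }n. \tag{19}$$

### B. Locality in Space

For a fixed integer $m\ge0$ and $\phi,\psi\in L_2$,
$$\lim_{n\to\infty}n^{2s}\langle J_n\phi,J_{n+m}\psi\rangle_S=\langle\phi,T_m\psi\rangle_2,\qquad T_m\psi=\sum_{k\ne0}\|k\|^{-2s}\psi(\cdot+mk). \tag{20}$$
By (18), it suffices to check this for continuous functions with compact support off the origin. For such functions,
$$J_n\phi=-\sum_{k\ne0}\phi(\cdot+nk)+O(n^{-2s})\quad\text{in }\mathcal H.$$
By (17), the terms with $\|k\|>L$ have total norm at most $\epsilon_Ln^{-s}$, with $\epsilon_L\to0$. Among the remaining terms, $\phi(\cdot+nk)$ and $\psi(\cdot+(n+m)k')$ have disjoint supports for large $n$ unless $k=k'$. On these supports, $n^{2s}S\to\|k\|^{-2s}$. This proves (20).

Since $A$ is self-adjoint, (19) and (20) give $B^*T_m=T_mB$. As $T_0$ is a positive scalar, $B$ is self-adjoint and commutes with every $T_m$. By (19), it also commutes with $K=J^*J$.

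We now pass to the space domain by the Fourier transform. There $T_m$ is multiplication by $b(mx)$, where
$$b(x)=\sum_{k\ne0}\|k\|^{-2s}e^{j\langle k,x\rangle}.$$
These functions are invariant under the group $\mathcal W$ of maps $x\mapsto Rx+\lambda$, with $R\in G$ and $\lambda\in\Lambda$. We claim that they separate almost all $\mathcal W$-orbits.

For almost every $x$, the homomorphism $\iota_x:k\mapsto\langle k,x\rangle\bmod2\pi$ is injective on $\Lambda^*$. Let $b_0$ be the part of the series $b$ over primitive $k$. Then $b(x)=\sum_{l\ge1}l^{-2s}b_0(lx)$. Since $2s>1$, Möbius inversion recovers all $b_0(mx)$ from all $b(mx)$. The numbers $b_0(mx)$ are the Fourier coefficients of the measure
$$\sum_{k\text{ primitive}}\|k\|^{-2s}\delta_{\iota_x(k)}.$$
Suppose that two such points $x,y$ give the same measure. Its atoms generate both $\iota_x(\Lambda^*)$ and $\iota_y(\Lambda^*)$, so $R=\iota_y^{-1}\iota_x$ is an automorphism of $\Lambda^*$. Comparing masses shows that $R$ preserves lengths. Hence $R\in G$ and $x\in R^Ty+\Lambda$, as claimed.

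It follows that $B$ commutes with all bounded $\mathcal W$-invariant multipliers. Identify $L_2$ with $L_2(D;\ell_2(\mathcal W))$ for a fundamental domain $D$. A bounded operator on this space that commutes with all scalar multipliers acts by a bounded measurable operator-valued function [20, Ch. IV]. So there are uniformly bounded self-adjoint matrices $\beta(x)$ with
$$(B\psi)(\gamma x)=\sum_{\gamma'\in\mathcal W}\beta(x)_{\gamma,\gamma'}\psi(\gamma'x),\qquad\beta(\gamma_0x)_{\gamma,\gamma'}=\beta(x)_{\gamma\gamma_0,\gamma'\gamma_0}. \tag{21}$$

### C. The Interpolation Error Kernel

Put $r_x=e_x-P_1e_x$, which belongs to $\mathcal H$ by (17). Up to a constant factor, $K$ has kernel $K(x,y)=\langle r_y,r_x\rangle_S$. Let $\mathbf K(x,y)=[K(\gamma x,\gamma'y)]_{\gamma,\gamma'\in\mathcal W}$. Call $x$ *regular* if no element of $\mathcal W$ other than the identity fixes it. Regular points lie outside $\Lambda$, because $-I\in G$. We need two properties.

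*1) Singularity:* $\mathbf K$ is bounded and continuous in operator norm. If $x_0$ is regular, then near $(x_0,x_0)$,
$$\mathbf K(x,y)=\rho(x-y)I+\text{a smooth operator-valued function}. \tag{22}$$
Here $\rho$ is real and continuous, smooth off the origin, and not smooth near the origin.

To prove this, put $\tau_\omega(x)=\sum_{k\ne0}S(\omega+k)e_x(\omega+k)$ for $\omega\in\mathcal C$. Summing over cosets gives $K=\int_{\mathcal C}K_\omega\,d\omega$, where
$$K_\omega(x,y)=\tau_\omega(y-x)+\frac{S\,[e_{y-x}\tau_\omega(0)-e_y\tau_\omega(-x)-e_{-x}\tau_\omega(y)]-\tau_\omega(y)\tau_\omega(-x)}{S+\tau_\omega(0)} \tag{23}$$
and $S$ and the exponentials are evaluated at $\omega$. Fourier series on $\Lambda$ turn $\mathbf K(x,y)$ into multiplication by the finite matrix $|\mathcal C|\,[K_\omega(Rx,R'y)]_{R,R'\in G}$. Boundedness and continuity follow from (17).

Let $S^\circ\ge0$ be smooth, radial, and equal to $S$ outside a small ball in $\mathcal C$. Put $\rho(x)=\int S^\circ e_x\,d\omega$. Integration by parts shows that $\rho$ is smooth off the origin, with rapidly decaying derivatives. It is not smooth near the origin, because $S^\circ\ge0$ has infinite moments of high order. Poisson summation gives
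$$\tau_\omega(x)=|\mathcal C|^{-1}\sum_{\lambda\in\Lambda}\rho(x+\lambda)e^{-j\langle\omega,\lambda\rangle}-S^\circ(\omega)e_x(\omega).$$
So $\tau_\omega$ is smooth off $\Lambda$, uniformly in $\omega$. Near a regular $(x_0,x_0)$, the only singular term in the matrix is the term $\lambda=0$ of $\tau_\omega(R'y-Rx)$ with $R=R'$. This proves (22).

*2) Nondegeneracy:* If $Y$ is a finite union of cosets of $\Lambda$ and is disjoint from $\Lambda$, then
$$\Big\|\sum_{y\in Y}\alpha_yr_y\Big\|_S^2\ge C_Y^{-1}\sum_{y\in Y}|\alpha_y|^2. \tag{24}$$
Indeed, the sum equals $\sum_im_ir_{y_i}$, where the $y_i$ represent the cosets and the $m_i$ are the Fourier series of the coefficients. The characters $1$ and $k\mapsto e^{j\langle k,y_i\rangle}$ of $\Lambda^*$ are distinct. They are therefore linearly independent on some finite set of $k$. On that set, $S(\omega+k)$ is bounded below for $\omega\in\mathcal C$. Integrating over $\mathcal C$ gives (24).

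In particular, $\mathbf K(x_0,x_0)$ is invertible for regular $x_0$.

### D. Constancy of the Coefficients

The identity $BK=KB$ reads
$$\beta(x)\mathbf K(x,y)=\mathbf K(x,y)\beta(y)\quad\text{for almost all }(x,y). \tag{25}$$
Let $x_0$ be regular. For a suitable nearby $y_1\ne x_0$, we have $\beta(x)=\mathbf K(x,y_1)\beta(y_1)\mathbf K(x,y_1)^{-1}$ for almost all $x$ near $x_0$. Thus $\beta$ has a smooth version on the regular set, and (25) holds everywhere on that set.

By (22) and (25), the function $(\beta(x)-\beta(x_0))\rho(x-x_0)$ is smooth near $x_0$. Let $\alpha$ be the real or imaginary part of an entry of $\beta(x)-\beta(x_0)$, and suppose that $\nabla\alpha(x_0)\ne0$. The smooth function $\alpha(x)\rho(x-x_0)$ vanishes on the hypersurface $\alpha=0$. By Hadamard's lemma, it is $\alpha$ times a smooth function. Then $\rho$ is smooth near the origin, a contradiction. So $\beta$ is locally constant on the regular set.

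The nonregular set is a locally finite union of affine subspaces. Those of codimension at least two do not disconnect space. It therefore suffices to compare the values $\beta_+$ and $\beta_-$ on the two sides of a mirror, at a point $x_0$ whose stabilizer is generated by one reflection $\gamma_0$. Define $(\Theta\alpha)_\gamma=\alpha_{\gamma\gamma_0}$ on $\ell_2(\mathcal W)$. By (21), $\beta_-=\Theta\beta_+\Theta$. We must show that $\beta_+$ commutes with $\Theta$.

Suppose first that $x_0\notin\Lambda$. By continuity, $\beta_+$ commutes with $\mathbf K(x_0,x_0)$. By (24), the null space of that operator is $\{\alpha:\Theta\alpha=-\alpha\}$. The self-adjoint operator $\beta_+$ preserves this space, so it commutes with $\Theta$. For $d\ge2$, we can always choose $x_0\notin\Lambda$.

There remains $d=1$ and, by translation, $x_0=0$. Here $\beta_+$ commutes with $\mathbf K(x,x)$ for small $x>0$. The symbol of this operator is $|\mathcal C|\,[K_\omega(\pm x,\pm x)]$, and $\Theta$ exchanges the two signs. Note that $K_\omega(x,y)$ is $e^{j\omega(y-x)}$ times the inner product, with weights $S(\omega+k)$, of the sequences $e^{jky}-1$ and $e^{jkx}-1$ after removal of their weighted means.

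- If $s>3/2$, then $(e^{jkx}-1)/x\to jk$ in the weighted norm, uniformly in $\omega$. Hence $x^{-2}\mathbf K(x,x)$ converges to the operator with symbol $w(\omega)(I-\Theta)$, where $w>0$. Its null space is $\{\alpha:\Theta\alpha=\alpha\}$, and we conclude as before.

- If $s\le3/2$, put $\Delta(x)=\sum_{k\ne0}|k|^{-2s}|e^{jkx}-1|^2$. As $x\downarrow0$, this is asymptotic to a positive multiple of $x^{2s-1}$, or of $x^2\log(1/x)$ when $s=3/2$. Any fixed finite set of $k$ contributes $O(x^2)=o(\Delta(x))$. The remaining weights are asymptotic to $|k|^{-2s}$ and have small total mass, so the means are negligible by Cauchy–Schwarz. Uniformly in $\omega$, the diagonal entries of $[K_\omega(\pm x,\pm x)]$ are thus $\Delta(x)+o(\Delta(x))$. The off-diagonal entries are $\Delta(x)-\Delta(2x)/2+o(\Delta(x))$. Therefore
$$\frac{\mathbf K(x,x)}{|\mathcal C|\Delta(x)}\longrightarrow I+(1-2^{2s-2})\Theta.$$
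The coefficient of $\Theta$ is nonzero precisely when $s\ne1$.

So $\beta$ is constant almost everywhere. By (21),
$$(B\psi)(x)=\sum_{\gamma\in\mathcal W}\beta_{\mathrm{id},\gamma}\,\psi(\gamma x),$$
and the sum is locally finite for compactly supported $\psi$. Each term commutes with $\psi\mapsto\sum_{R\in G}\psi(\cdot+R\lambda)$ for $\lambda\in\Lambda$.

In frequency, this last operator is multiplication by $\sum_Re_{R\lambda}$, which also commutes with $J$. By (19) and the density of the range of $J$, it commutes with $A$. These multipliers span a weak-* dense subspace of the bounded $1$-symmetric functions. ∎

## APPENDIX II
## PROOF OF PROPOSITION 6

Sufficiency is Gaussian conditioning. For necessity, let $p$ be the multiple of $S_a$ for which $\|h\|_S^2$ is the mean of $|h|^2p$ over a period. It is bounded below. It is nonconstant for small $a$, since $S_a\ge S$, while $S_a=O(a^{2s})$ on the boundary of the Voronoi cell.

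For a real sequence $b\in\ell_2(a\Lambda)$, identified with its Fourier series, the variable $\sigma^2f(b/p)-n(b)$ is orthogonal to all observations. Its conditional mean is linear, because $n=y-f$ on $\mathcal H_a$, which is dense in $\ell_2$. That conditional mean is therefore zero.

Let $\Psi(h)=\log Ee^{jf(h)}$ and $\eta(t)=\log Ee^{jtn_0}$, both defined near zero. Multiplying by $e^{jy(h)}$ and using independence, we obtain, for small Hermitian $h\in\mathcal H_a$,
$$\sigma^2D\Psi(h)[b/p]=\sum_\lambda b_\lambda\eta'(h_\lambda). \tag{26}$$
Let $q_\lambda=q_{-\lambda}$ be the Fourier coefficients of $1/p$. Take $b=e_\lambda$ and differentiate in the direction $e_{\lambda'}/p$. The symmetry of $D^2\Psi$ gives
$$q_{\lambda-\lambda'}\big(\eta''(h_\lambda)-\eta''(h_{\lambda'})\big)=0.$$
Some $q_{\lambda_0}$ with $\lambda_0\ne0$ is nonzero. Hence $\eta''(h_0)=\eta''(h_{l\lambda_0})$ for all $l$, and the right side tends to $\eta''(0)$. Since $h_0$ can be any small real number, $\eta(t)=-\sigma^2t^2/2$ near zero. The noise is thus Gaussian.

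Now (26) reads $D\Psi(h)[v]=-\langle v,h\rangle_S$ for a dense set of Hermitian $v\in\mathcal H_a$. So $\Psi(h)=-\|h\|_S^2/2$ near zero, and $f$ is Gaussian on $\mathcal H_a$. Replacing $a$ by $a/l$ and letting $l\to\infty$ shows that $f$ is Gaussian. ∎
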